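\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\LG}{{\mathsf{L}^2(G_X)}}
\renewcommand{\epsilon}{\varepsilon}

\title{A note on the Exact Price of an Unknown Design for Adaptive Goodness--of--Fit Tests in Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test ``$f=f_0$'' in the regression model $Y=f(X)+\epsilon$ when the design law $G_X$ is unknown and arbitrary, and only a bound on the conditional variance of $\epsilon$ is given. There are $n$ responses and $m\geq n$ design points. We construct an adaptive test, valid in finite samples, whose power satisfies an oracle inequality over warped wavelet spaces. Brutti proved such an inequality for a known design and bounded errors. At resolution $J$, not knowing the design multiplies the stochastic term by
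\[
\min\big\{\sqrt{\Lambda\wedge t}\,[1+\log_+(\Lambda/t)]^2,\ t^{3/2}\big\},\qquad t=1+2^J/m,
\]
where $\Lambda\in[1,\infty]$ is the ratio between the supremum and the infimum of the design density. A matching lower bound gives the minimax separation rate over warped approximation spaces of every smoothness $s>0$, up to constants that do not depend on $n$, $m$ or $\Lambda$. For $m=n$ and $s\geq1/4$ the rate is that of a known design. For $m=n$ and $s<1/4$ it moves from $n^{-2s/(4s+1)}$ through $n^{-3s/(4s+2)}$ to $n^{-5s/(4s+4)}$ as $\Lambda$ grows.

\medskip
\noindent\emph{Keywords:} Nonparametric Regression; Unknown Design; Goodness--of--fit; Separation Rates; Warped Wavelets; Ranks; Self--normalization.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in[0,1]\times\mathbb R$ with
\begin{equation}\label{eq:model}
Y=f(X)+\epsilon,\qquad \E(\epsilon|X)=0,\qquad \E(\epsilon^2|X)\leq\sigma^2,
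\end{equation}
and let $G_X$ be the distribution function of $X$. We want to test $\mathsf H_0:f=f_0$, with distances measured in $\LG$. Brutti \cite{Bru} builds a multiple test for this problem from the warped wavelets of Kerkyacharian and Picard \cite{KP}, following the scheme of \cite{BHL,FL}. His Theorem 2.1 guarantees a prescribed power once $\|f-f_0\|^2_\LG$ exceeds the best trade--off between an approximation error and a stochastic term. It requires bounded errors and a known $G_X$ with a density bounded above and below, and its critical values depend on the law of the errors. He names the knowledge of $G_X$ as the main weakness of the method, and expects that the theorem can survive only on a small enough class of designs. We determine, up to constants, what becomes of the theorem when $G_X$ is unknown.

The benchmark for smoothness $s$ is Ingster's rate $n^{-2s/(4s+1)}$ \cite{Ing}. Spokoiny \cite{Spo} showed in the white noise model that adaptation to $s$ replaces $n$ by $n/\sqrt{\log\log n}$. Regression versions are due to Horowitz and Spokoiny \cite{HS}, Guerre and Lavergne \cite{GL} and, for a known design, Ingster and Sapatinas \cite{IS}. Mukherjee and Sen \cite{MS} obtain Ingster's rate for binary responses and an unknown design density that is smoother than $f$ and lies between known constants. Lee, Huang, Hassani and Dobriban \cite{TCal} obtain it for H\"older calibration curves, and Aronow and Lopatto \cite{AL} remove the smoothness of the design from the related problem of adaptive confidence sets. These works keep the regularity constants of the design fixed and measure smoothness in the original coordinate.

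The work closest to ours in method concerns another problem. Diakonikolas, Kane and Nikishkin \cite{DKN15,DKN17} test the equality of two distributions in the $\mathcal A_k$ distance, which is the largest $\ell^1$ discrepancy over partitions into $k$ intervals. They find the sample complexity on the line, and on a finite domain up to logarithmic factors. We borrow four ideas from them: comparing adjacent observations, searching for the discrepancy over dyadic scales, masking light cells by heavy ones, and hiding a scale by a random exponential stretch. Our regimes, including the power of the logarithm, have counterparts in their bounds.

Our contribution is an $\mathsf L^2$ oracle inequality for regression that holds for every design and needs only a variance bound, together with a lower bound that matches its stochastic term. We allow $m-n$ additional design points without responses, so that a known design is the limiting case $m=\infty$. The price of not knowing the design is described by the function
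\begin{equation}\label{eq:F}
F(t,\Lambda)=\min\{F_1(t,\Lambda),\,t^{3/2}\},\qquad
F_1(t,\Lambda)=\sqrt{\Lambda\wedge t}\,\big[1+\log_+(\Lambda/t)\big]^2,
\end{equation}
where $t\geq1$ and $1\leq\Lambda\leq\infty$. The resulting minimax rates have no logarithmic gap.

Section \ref{sec:test} presents the test. The oracle inequality is in Section \ref{sec:power} and the separation rates are in Section \ref{sec:rates}. Section \ref{sec:disc} discusses the limits of the results, and Section \ref{sec:proofs} contains the proofs.

\section{A Goodness--of--Fit Test}\label{sec:test}

Throughout, $n\geq16$, the functions $f$ and $f_0$ are bounded, and $f_0$ and $\sigma>0$ are known. We also observe further independent draws $X_{n+1},\dots,X_m$ from $G_X$. The usual situation is $m=n$, and $m=\infty$ means by convention that $G_X$ is known.

Let $\zeta_i$ be auxiliary independent uniform variables on $[0,1]$ and put
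\[
U_i=G_X(X_i-)+\zeta_i\{G_X(X_i)-G_X(X_i-)\}.
\]
The $U_i$ are i.i.d.\ uniform, and $X_i=G_X^{-1}(U_i)$ almost surely. For finite $m$ we do not observe them, but we do observe the rank $\rk_i$ of $U_i$ among $U_1,\dots,U_m$: it is the rank of $X_i$ with ties broken by $\zeta_i$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathsf L^2([0,1],\mathrm du)$, and set
\[
Z_i=Y_i-f_0(X_i),\qquad h=(f-f_0)\circ G_X^{-1},\qquad \tau=\sigma^2+\|f-f_0\|_\infty^2 .
\]
Then $\|h\|=\|f-f_0\|_\LG$. Given the design, by which we mean all the $U_i$, the $Z_i$ are independent with means $h(U_i)$ and second moments at most $\tau$.

To a symmetric array $w=(w_{ij})_{i,j\leq n}$ computed from the design we attach a statistic $T$ and a normalizer $W$:
\begin{equation}\label{eq:TW}
\begin{gathered}
S_j=\sum_{i\leq n:\,U_i<U_j}w_{ij}Z_i,\qquad
T=\sum_{j\leq n}S_jZ_j=\sum_{i<j}w_{ij}Z_iZ_j,\\
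W=\sum_{j\leq n}(Z_j^2+\sigma^2)S_j^2+2\sigma^4\sum_{i<j}w_{ij}^2 .
\end{gathered}
\end{equation}
We say that $T$ \emph{rejects at level} $u$ if $T>2\sqrt{W\log(2/u)}$. The basic arrays are, for $1\leq D\leq m-2$ and $\lambda\geq0$,
\[
w^{D,\lambda}_{ij}=\Big(1-\frac{D}{m-2}\Big)^{|\rk_i-\rk_j|-1}e^{-\lambda|X_i-X_j|},\qquad i\neq j,
\]
with $0^0=1$. When $m=\infty$ the first factor is replaced by $e^{-D|U_i-U_j|}$.

\subsection{Power of the Test}\label{sec:power}

Fix the Haar basis or a boundary corrected, compactly supported wavelet basis of $[0,1]$ \cite{CDV}. Let $V_J$, $J\geq J_0$, be its approximation spaces and $\Pi_J$ the orthogonal projections onto them. Put
\[
\bias_J(v)=\|v\circ G_X^{-1}-\Pi_J(v\circ G_X^{-1})\|.
\]
For continuous $G_X$ this is the $\LG$ distance from $v$ to the span of the warped scaling functions of level $J$, as in \cite{Bru}. We use three properties of the basis.
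\begin{itemize}
\item[(W1)] The $2^J$ wavelets $\psi_{J,k}$ are an orthonormal basis of $V_{J+1}\ominus V_J$, and $\sum_k|\psi_{J,k}|\leq A2^{J/2}$.
\item[(W2)] A step function $v$ with at most $K$ jumps satisfies $\|v-\Pi_Jv\|^2\leq A\|v\|_\infty^2K2^{-J}$.
\item[(W3)] For each $\eta>0$, every unit vector of $V_J$ is within distance $\eta$ of some $\phi\in H^1[0,1]$ with $\|\phi'\|\leq A_\eta2^J$.
\end{itemize}
The constants do not depend on $J$. Property (W2) holds because $\Pi_J$ is local, is bounded on $\mathsf L^\infty$ and reproduces constants. For (W3), approximate the finitely many generating scaling functions by smooth compactly supported ones, and use the bounded overlap of their translates.

At resolution $J\geq0$ put $N=2^J$ and $D=N\wedge(m-2)$, and consider the following statistics.
\begin{itemize}
\item[(a)] The \emph{rank statistic} is given by $w=w^{D,0}$.
\item[(b)] If $N>m-2$, the \emph{multiscale statistic} with integer parameters $k_1,k_2\geq0$ is given by
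\[
w=\sum_{k=0}^{k_1+k_2}B_k^{1/4}\,w^{D,\lambda_k},\qquad \lambda_k=N2^{k_1-k},\qquad B_k=D+N2^{-k}.
\]
\item[(c)] If $m=\infty$ and $J\geq J_0$, let $e_J=\Pi_J(f_0\circ G_X^{-1})-f_0\circ G_X^{-1}$. The \emph{linear statistic} is $T=\sum_{i\leq n}e_J(U_i)Z_i$, with $W=\sum_{i\leq n}(Z_i^2+3\sigma^2)e_J(U_i)^2$.
\end{itemize}
Collect all these statistics with $2^J\leq n^2$ and with $k_1,k_2$ in
\[
\mathcal K=\{0,1,\dots,\lceil4\log_2n\rceil\}\cup\{2^i:1\leq2^i\leq4n\}.
\]
There are $O(\log^3n)$ of them. Let $u_\alpha$ be $\alpha$ divided by their number. The test $\Phi_\alpha$ rejects $\mathsf H_0$ if at least one of them rejects at level $u_\alpha$.

If $G_X$ has a density $g_X$, let $\Lambda(G_X)=\operatorname{ess\,sup}g_X/\operatorname{ess\,inf}g_X\in[1,\infty]$. Otherwise let $\Lambda(G_X)=\infty$. The test does not use this number.

\begin{teo}\label{teo:main}
Assume \eqref{eq:model}. Let $G_X$ be arbitrary, $n\leq m\leq\infty$, $\alpha,\beta\in(0,1)$ and $\gamma>0$. Put $\ell_n=\log(\alpha^{-1}\log n)$ and
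\[
\mathsf V_J=\frac{\tau}{n}\Big\{\sqrt{2^J\ell_n}\;F\big(1+2^J/m,\Lambda(G_X)\big)+\ell_n\Big\}.
\]
There is a constant $C$, depending only on $\beta$, $\gamma$ and the basis, for which the following hold.
\begin{itemize}
\item[(i)] Under $\mathsf H_0$ we have $\Prob\{\Phi_\alpha=1\}\leq\alpha$, even conditionally on the design.
\item[(ii)] We have $\Prob\{\Phi_\alpha=0\}\leq\beta$ whenever
\begin{equation}\label{eq:oracle}
\|f-f_0\|^2_\LG>\inf_{J\geq J_0}\big\{(1+\gamma)\,\bias_J(f-f_0)^2+C\,\mathsf V_J\big\}.
\end{equation}
\item[(iii)] If $m=\infty$, then $F=1$, and (ii) also holds with $\bias_J(f-f_0)\wedge\bias_J(f)$ in place of $\bias_J(f-f_0)$.
\end{itemize}
\end{teo}

\begin{remark}
Theorem 2.1 of \cite{Bru} has approximation error $\bias_J(f)^2$. Once its null quantile is bounded by Lemma 4.3 there, its stochastic term has order
\[
\frac{\sqrt{2^J\log\log n}}{n}+\frac{\log\log n}{n}+\|\epsilon\|_\infty^2\frac{2^J(\log\log n)^2}{n^2}.
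\]
Part (iii) gives this statement up to constants, without the last term, for unbounded errors and for every design. Part (ii) removes the knowledge of $G_X$. Since $F(t,\Lambda)\leq\min\{4\sqrt\Lambda,t^{3/2}\}$, the stochastic term changes only by a constant under the density assumption of \cite{Bru}. The same is true for every design at the resolutions $2^J\leq m$.
\end{remark}

\subsection{Uniform Separation Rates}\label{sec:rates}

For $s,R,M>0$ consider the approximation spaces of \cite{Bru},
\[
\mathcal A^s(R,M,G_X)=\{v:\ \|v\|_\infty\leq M,\ \ \bias_J(v)\leq R2^{-Js}\text{ for all }J\geq J_0\}.
\]
For $1\leq\Lambda<\infty$ let $\mathcal G_\Lambda$ be the class of designs with $1/4\leq g_X\leq\Lambda$, and let $\mathcal G_\infty$ be the class of all designs. The \emph{separation rate} $\rho(\Phi)$ of a test $\Phi$ is the infimum of the $\rho>0$ such that $\Phi$ has power at least $1-\beta$ under every law satisfying \eqref{eq:model} with
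\[
G_X\in\mathcal G_\Lambda,\qquad f-f_0\in\mathcal A^s(R,M,G_X),\qquad \|f-f_0\|_\LG\geq\rho .
\]
The \emph{minimax rate} $\rho^*$ is the infimum of $\rho(\Phi)$ over all tests, possibly randomized, that have level $\alpha$ under every null law satisfying \eqref{eq:model} with $G_X\in\mathcal G_\Lambda$. Define
\[
\Psi(x)=\inf_{N\geq1}\Big\{N^{-2s}+\frac{\sqrt N}{x}\,F(1+N/m,\Lambda)\Big\}.
\]
In the next two statements the positive constants $c,C,n_0$ depend only on $s,R,M,\sigma,\alpha,\beta$ and the basis. They do not depend on $m\in[n,\infty]$, $\Lambda\in[1,\infty]$ or $f_0$.

\begin{cor}\label{cor:rates}
The test $\Phi_\alpha$, which uses none of $s,R,M,\Lambda$, satisfies
\[
\rho(\Phi_\alpha)^2\leq C\,\Psi\big(n/\sqrt{\log\log n}\big)\qquad\text{for }n\geq n_0 .
\]
\end{cor}

The next theorem shows that the factor $F$ in these rates cannot be improved by any test.

\begin{teo}\label{teo:minimax}
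If $\alpha+\beta<1$ and $n\geq n_0$, then $c\,\Psi(n)\leq(\rho^*)^2\leq C\,\Psi(n)$. Explicitly, put
\[
\theta=n/m^{2s+1/2},\qquad \Lambda_1=\theta^{1/(2s+1)},\qquad \mathsf L=1+\log(\Lambda/\Lambda_1).
\]
If $\theta\leq1$, then $\rho^*\asymp n^{-2s/(4s+1)}$ for every $\Lambda$. If $\theta>1$, the order of $\rho^*$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Designs & Order of $\rho^*$ & Case $m=n$\\
\midrule
$\Lambda\leq\Lambda_1$ & $(\sqrt\Lambda/n)^{2s/(4s+1)}$ & $\Lambda^{s/(4s+1)}\,n^{-2s/(4s+1)}$\\
$1\leq\mathsf L\leq\theta^{1/(4s+4)}$ & $\big(\mathsf L^2/(n\sqrt m)\big)^{s/(2s+1)}$ & $\mathsf L^{2s/(2s+1)}\,n^{-3s/(4s+2)}$\\
$\theta^{1/(4s+4)}\leq\mathsf L\leq\infty$ & $(nm^{3/2})^{-s/(2s+2)}$ & $n^{-5s/(4s+4)}$\\
\bottomrule
\end{tabular}
\end{center}
\end{teo}

\begin{remark}
The known--design rate is attainable if and only if $\min\{\Lambda,\,n^{2/(4s+1)}/m\}$ stays bounded. In particular, no restriction on the design is needed when $s\geq1/4$. In the last row the optimal statistic is the sum of $Z_iZ_j$ over pairs with adjacent ranks. It does not depend on $s$, so adaptation within that regime costs no iterated logarithm.
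\end{remark}

\section{Discussion}\label{sec:disc}

For finite $m$ the smoothness is imposed on $f-f_0$, whereas \cite{Bru} imposes it on $f$. The two formulations agree, up to the values of $R$ and $M$, when $f_0$ belongs to the class. We treat a smooth $f$ and a rough $f_0$ only for a known design, in Theorem \ref{teo:main}(iii).

Corollary \ref{cor:rates} differs from the minimax rate only through the factor $\sqrt{\log\log n}$ familiar from \cite{Spo}. We do not prove that this factor is necessary in the first two rows of the table. The critical values are explicit and need no resampling, but they are conservative, and we have not optimized constants. Finally, both the warping and the proofs use the order of the real line, so a multivariate version would need a different formulation.

\section{Proofs for Section \ref{sec:test}}\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line, with the dependence allowed in the statement being proved. We use some elementary properties of \eqref{eq:F}. Both $F$ and $F_1$ are at least $1$ and nondecreasing in $\Lambda$, and they change by a bounded factor when $t$ or $\Lambda$ does. Also $F(t,\Lambda)\leq4F(t',\Lambda)$ for $t\leq t'$, because $(1+\log x)^2/\sqrt x$ lies in $[1,4]$ on $[1,e^3]$ and decreases afterwards.

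\subsection{Proof of Theorem \ref{teo:main}}

\subsubsection{Control of the level}

We combine the supermartingale of Bercu and Touati \cite{BT} with the Gaussian mixture argument of de la Pe\~na, Klass and Lai \cite{PKL}. Work under $\mathsf H_0$, condition on the design, and order the observations by $U_j$. Each of our statistics has the form
\[
T=\sum_jS_jZ_j,\qquad W=W_0+b,\qquad W_0=\sum_j(Z_j^2+\sigma^2)S_j^2,
\]
where $S_j$ is predictable and $b\geq\E W_0$ is a constant. In case (c), $S_j=e_J(U_j)$ and $b=2\sigma^2\sum_jS_j^2$. If $b=0$ then $T=0$ and there is no rejection, so assume $b>0$.

For all real $x$ we have $e^{x-x^2/2}\leq1+x+x^2/2$. Applying this to $x=vS_jZ_j$ and conditioning successively gives $\E\exp(vT-v^2W_0/2)\leq1$ for every real $v$. Integration over $v\sim\mathcal N(0,1/b)$ yields $\E[\sqrt{b/W}\,e^{T^2/(2W)}]\leq1$. By the Cauchy--Schwarz inequality,
\[
\E e^{T^2/(4W)}\leq\big(\E\sqrt{W/b}\big)^{1/2}\leq2^{1/4}.
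\]
Hence $T$ rejects at level $u$ with probability at most $u$, and a union bound proves (i).

\subsubsection{Control of the fluctuations}

Put $\Sigma=\sqrt{\Var T}+\sqrt{\E W}$, where expectations are now unconditional. For the statistics \eqref{eq:TW}, $\Sigma$ is a seminorm in $w$. Let $\ell=\log(2/u)\geq\log2$. By the inequalities of Chebyshev and Markov,
\begin{equation}\label{eq:reject}
\E T\geq C\sqrt\ell\,\Sigma>0\quad\Longrightarrow\quad T\text{ rejects at level $u$ with probability at least }1-\beta .
\end{equation}
The following lemma is proved in Section \ref{sec:var}.

\begin{lem}\label{lem:var}
Let $w=w^{D,\lambda}$. Suppose either that $\lambda=0$ and $B=D$, or that $g_X\leq\bar g$ and $B=D+\lambda/\bar g$. Then, with an absolute constant $C$,
\[
\Sigma\leq C\Big(\frac{\tau n}{\sqrt B}+\frac{\sqrt\tau\,n^{3/2}\|h\|}{B}\Big).
\]
In particular $\Sigma\leq C\tau n/\sqrt B$ if $D=m-2$, because then $B\geq n/2$ and $\|h\|^2\leq\tau$.
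\end{lem}

\subsubsection{Control of the mean}

For an increasing Lipschitz function $z$ on $[0,1]$ with $z'\geq1$, define
\[
Q_z=\iint h(u)h(v)e^{-|z(u)-z(v)|}\,\mathrm du\,\mathrm dv,\qquad
\|\phi\|_z^2=\int_0^1\Big(\phi^2z'+\frac{\phi'^2}{z'}\Big).
\]
The second quantity is the squared $H^1$ norm of $\phi\circ z^{-1}$ on an interval of length at least one. This function extends to $\mathbb R$ with its norm multiplied by at most an absolute constant. Pair the extension with the image of $h(u)\,\mathrm du$ under $z$. Since $e^{-|\cdot|}$ has Fourier transform $2/(1+\omega^2)$, Plancherel's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dual}
|\langle h,\phi\rangle|\leq C\|\phi\|_z\sqrt{Q_z}.
\end{equation}

\begin{lem}\label{lem:mean}
Let $w=w^{D,\lambda}$, where $\lambda=0$ or $\Lambda(G_X)<\infty$, and let $z(u)=Du+\lambda G_X^{-1}(u)$. Then $\E T\geq\frac1{20}\binom n2Q_z$.
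\end{lem}

\begin{proof}
If $m=\infty$, then $\E T=\binom n2Q_z\geq0$. Otherwise put $k=m-2$ and $p=D/k$. Given $U_1=u$ and $U_2=v$, the number $|\rk_1-\rk_2|-1$ is binomial with parameters $k$ and $|u-v|$. So, with $\kappa(x)=(1-p|x|)_+^k$,
\[
\E T=\binom n2\iint h(u)h(v)\,\kappa(u-v)\,e^{-\lambda|G_X^{-1}(u)-G_X^{-1}(v)|}\,\mathrm du\,\mathrm dv .
\]
On $(0,\infty)$ we have $\kappa''\geq0$, and on $(0,1/D]$ we have $\kappa''\geq D^2(1-1/k)^{k-1}\geq D^2/e$. Integrate by parts twice and use $1-\sin(x)/x\geq(x^2\wedge1)/7$ to get
\[
\widehat\kappa(\omega)=\frac2{\omega^2}\int_0^\infty(1-\cos\omega x)\kappa''(x)\,\mathrm dx
\geq\frac{2D}{7e\max\{D^2,\omega^2\}}\geq\frac1{20}\cdot\frac{2D}{D^2+\omega^2}.
\]
Thus $\kappa(u-v)-\frac1{20}e^{-D|u-v|}$ is a positive semidefinite kernel. So is its product with the positive semidefinite kernel $e^{-\lambda|G_X^{-1}(u)-G_X^{-1}(v)|}$. As $G_X^{-1}$ is nondecreasing, this is the claim.
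\end{proof}

The next lemma lets us work in the original coordinate although smoothness is measured in the warped one. It rests on the invariance of quadratic variation under increasing changes of variable, and is a form of the classical embedding of functions of bounded quadratic variation into $B^{1/2}_{2,\infty}$.

\begin{lem}\label{lem:multi}
Let $z_0,\dots,z_K$ be increasing Lipschitz functions with
\[
z_0'\geq N,\qquad z_k'/2\leq z_{k+1}'\leq z_k',\qquad 1\leq z_K'\leq2N .
\]
If $\|\phi\|\leq1$ and $\|\phi'\|\leq N$, then $|\langle h,\phi\rangle|\leq C\sqrt N\sum_{k=0}^K\sqrt{Q_{z_k}}$, with an absolute constant $C$.
\end{lem}

\begin{proof}
For real $x,y$ we have $(x-y)^2\leq2\big|x|x|-y|y|\big|$. Hence the oscillation of $\phi$ on an interval $I$ satisfies $\operatorname{osc}_I(\phi)^2\leq4\int_I|\phi\phi'|$. Every partition of $[0,1]$ into intervals therefore has $\sum_I\operatorname{osc}_I(\phi)^2\leq4N$.

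For each $k$, cut $[0,1]$ into intervals whose images under $z_k$ have lengths in $[1,2]$. Let $\phi_k$ agree with $\phi$ at their endpoints and be an affine function of $z_k$ on each of them. Then
\[
\int(\phi-\phi_k)^2z_k'\leq8N,\qquad \int\phi_k'^2/z_k'\leq4N .
\]
Moreover $\int\phi'^2/z_0'\leq N$ and $\int\phi^2z_K'\leq2N$. Since $z_k'$ and $z_{k+1}'$ differ by a factor of at most two, each of
\[
\|\phi-\phi_0\|_{z_0},\qquad\|\phi_k-\phi_{k+1}\|_{z_k}\quad(k<K),\qquad\|\phi_K\|_{z_K}
\]
is at most $C\sqrt N$. These functions add up to $\phi$. Apply \eqref{eq:dual} to each of them.
\end{proof}

\subsubsection{Conclusion}

Fix $J\geq J_0$ and a level $u$. Put $N=2^J$, $D=N\wedge(m-2)$, $t=1+N/m$ and $\gamma'=\gamma/(2+2\gamma)$. Suppose for now that
\begin{equation}\label{eq:proj}
\|\Pi_Jh\|^2\geq\gamma'\|h\|^2>0 .
\end{equation}
Apply (W3) to $\Pi_Jh/\|\Pi_Jh\|$ with $\eta=\sqrt{\gamma'}/2$, and divide the result by a constant. This gives a function $\phi$ with
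\[
\|\phi\|\leq1,\qquad\|\phi'\|\leq N,\qquad\langle h,\phi\rangle\geq c\|h\|.
\]

\emph{The rank statistic.} For $z(u)=Du$ we have $\|\phi\|_z^2\leq2N^2/D$. By \eqref{eq:dual} and Lemma \ref{lem:mean}, $\E T\geq cn^2D\|h\|^2/N^2$. By Lemma \ref{lem:var}, \eqref{eq:reject} applies as soon as
\[
\|h\|^2\geq C\sqrt\ell\,\frac{N^2}{D^2}\Big(\frac{\tau\sqrt D}{n}+\|h\|\sqrt{\frac\tau n}\Big),
\]
and the second term may be dropped when $D=m-2$. Either $D=N$, or $D=m-2$ and $N/D\leq2t$. In both cases the statistic rejects with probability at least $1-\beta$ if
\begin{equation}\label{eq:rank}
\|h\|^2\geq\frac{C\tau}{n}\big(\sqrt{N\ell}\;t^{3/2}+\ell\big).
\end{equation}

\emph{The multiscale statistic.} Let $N>m-2$, assume $2^{-k_2}\leq g_X\leq2^{k_1}$, and put $K=k_1+k_2$. The derivative of $G_X^{-1}$ lies in $[2^{-k_1},2^{k_2}]$, so the functions $z_k(u)=Du+\lambda_kG_X^{-1}(u)$ satisfy the hypotheses of Lemma \ref{lem:multi}. Let $\Gamma=\sum_{k=0}^KB_k^{-1/4}$. Lemma \ref{lem:mean}, the Cauchy--Schwarz inequality and Lemma \ref{lem:multi} give
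\[
\E T\geq cn^2\sum_kB_k^{1/4}Q_{z_k}\geq\frac{cn^2}{\Gamma}\Big(\sum_k\sqrt{Q_{z_k}}\Big)^2\geq\frac{cn^2\|h\|^2}{N\Gamma}.
\]
Lemma \ref{lem:var} with $\bar g=2^{k_1}$ and the triangle inequality give $\Sigma\leq C\tau n\Gamma$. Since $N/B_k\leq\min\{2^k,2t\}$,
\[
\sqrt N\,\Gamma^2\leq\Big(\sum_{k=0}^K\min\{2^k,2t\}^{1/4}\Big)^2\leq CF_1(t,2^K).
\]
So the statistic rejects with probability at least $1-\beta$ if
\begin{equation}\label{eq:multi}
\|h\|^2\geq\frac{C\tau}{n}\sqrt{N\ell}\;F_1(t,2^{k_1+k_2}).
\end{equation}

\emph{Proof of (ii).} Take $u=u_\alpha$, so that $\ell\leq C\ell_n$, and write $\Lambda=\Lambda(G_X)$. Choose $J$ for which the expression in braces in \eqref{eq:oracle} is less than $\|h\|^2$. Then \eqref{eq:proj} holds. Also $N\leq n^2$, since $\|h\|^2\leq\tau$, $\ell_n\geq1$ and we may take $C\geq1$. In particular $t\leq n+1$.

If $N\leq m-2$, so that $t\leq2$, or if $F(t,\Lambda)=t^{3/2}$, then \eqref{eq:rank} holds and we are done. In the remaining case $N>m-2$ and $F=F_1<t^{3/2}$, which forces $\log\Lambda<n$. The numbers $\log_2\operatorname{ess\,sup}g_X$ and $-\log_2\operatorname{ess\,inf}g_X$ then lie in $[0,2n]$. Round them up to elements $k_1,k_2$ of $\mathcal K$. If $\Lambda\leq n^4$, then $2^{k_1+k_2}\leq4\Lambda$. If $\Lambda>n^4$, then $2^{k_1+k_2}\leq\Lambda^4$ and $\Lambda\geq t^2$, so $\log(\Lambda^4/t)\leq8\log(\Lambda/t)$. In both cases $F_1(t,2^{k_1+k_2})\leq CF_1(t,\Lambda)$, and \eqref{eq:multi} holds.

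\emph{Proof of (iii).} Suppose that $\|h\|^2>(1+\gamma)\bias_J(f)^2+C\mathsf V_J$. Again $N\leq n^2$. If \eqref{eq:proj} holds, we conclude by \eqref{eq:rank}. Otherwise $\bias_J(f-f_0)^2>(1-\gamma')\|h\|^2$, while $\bias_J(f)^2<(1-2\gamma')\|h\|^2$. Expanding $\bias_J(f)^2=\|h-\Pi_Jh-e_J\|^2$ gives
\[
2\langle h,e_J\rangle=\bias_J(f-f_0)^2-\bias_J(f)^2+\|e_J\|^2>\gamma'\|h\|^2+\|e_J\|^2\geq2\sqrt{\gamma'}\,\|h\|\,\|e_J\|.
\]
Thus $e_J\neq0$, and the linear statistic has $\E T\geq n\sqrt{\gamma'}\|h\|\|e_J\|$ and $\Sigma\leq3\sqrt{n\tau}\|e_J\|$. Since $\|h\|^2\geq C\tau\ell_n/n$, \eqref{eq:reject} applies. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

Every $G_X\in\mathcal G_\Lambda$ has $\Lambda(G_X)\leq4\Lambda$, and $\tau\leq\sigma^2+M^2$ on the class. Restricting the infimum that defines $\Psi$ to $N=2^J$, $J\geq J_0$, changes it by a bounded factor. So Theorem \ref{teo:main} with $\gamma=1$ gives
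\[
\rho(\Phi_\alpha)^2\leq C\,\Psi\big(n/\sqrt{\log\log n}\big)+C\,\frac{\log\log n}{n}.
\]
The last term is absorbed by the first, because $\Psi(x)\geq x^{-4s/(4s+1)}$. \qed

\subsection{Proof of Theorem \ref{teo:minimax}}

\subsubsection{Upper bound and explicit rates}

Take $N=2^J$ attaining $\Psi(n)$ up to a constant, and use a single statistic at level $u=\alpha$. If $N\leq m-2$ or $F(t,\Lambda)=t^{3/2}$, use the rank statistic. Otherwise use the multiscale statistic with $k_1=\lceil\log_2\Lambda\rceil$ and $k_2=2$. If $\|h\|^2\geq C\Psi(n)$, then \eqref{eq:proj} holds with $\gamma=1$, and so does \eqref{eq:rank} or \eqref{eq:multi}, respectively. Hence $(\rho^*)^2\leq C\Psi(n)$.

Since $F$ is nondecreasing in $t$ up to a constant,
\begin{equation}\label{eq:balance}
\Psi(n)\asymp N^{-2s}\quad\text{for every }N\geq1\text{ with }N^{2s+1/2}F(1+N/m,\Lambda)\asymp n .
\end{equation}
If $\theta\leq1$, take $N=n^{2/(4s+1)}\leq m$. If $\theta>1$, write $N=mx$, so that the condition reads $x^{2s+1/2}F(1+x,\Lambda)\asymp\theta$. In the three rows of the table it is met by
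\[
x=(\theta/\sqrt\Lambda)^{2/(4s+1)},\qquad x=(\theta/\mathsf L^2)^{1/(2s+1)},\qquad x=\theta^{1/(2s+2)},
\]
for which $F$ has order $\sqrt\Lambda$, $\sqrt x\,\mathsf L^2$ and $x^{3/2}$, respectively. This gives the explicit forms of $\Psi(n)$.

\subsubsection{Lower bound for a fixed design}

In both lower bounds $Y=f_0(X)+\sigma y$, where $y=\pm1$ and $\E(y|X)=(f-f_0)(X)/\sigma$. Then \eqref{eq:model} holds.

The first bound is the classical one \cite{Ing}. Take the uniform design, the least $J$ with $2^J\geq n^{2/(4s+1)}$, and $a=c_02^{-Js}$ with $c_0$ small. Let $h=\sigma a2^{-J/2}\sum_k\eta_k\psi_{J,k}$, with independent fair signs $\eta_k$. For large $n$, (W1) shows that $\|h\|_\infty\leq\sigma\wedge M$, that $h$ belongs to the class and that $\|h\|=\sigma a$. Under the null, the likelihood ratio of the mixture has second moment
\[
\E\Big(1+a^22^{-J}\sum_k\eta_k\eta_k'\Big)^n\leq\exp(n^2a^42^{-J-1})\leq e^{c_0^4/2},
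\]
where $\eta'$ is an independent copy of $\eta$. For small $c_0$ the total variation distance from the null is less than $1-\alpha-\beta$. Hence $\rho^*\geq cn^{-2s/(4s+1)}$ for all $m$ and $\Lambda$.

By continuity there is $N_*\geq1$ with $N_*^{2s+1/2}F(1+N_*/m,\Lambda)=n$. Put $N=\lceil N_*\rceil$, $t=1+N/m$ and $F=F(t,\Lambda)$. By \eqref{eq:balance} we must show that $\rho^*\geq cN^{-s}$. If $\Lambda\wedge t\leq e^{16}$, then $F\leq C$ and the classical bound suffices.

From now on assume $\Lambda\wedge t>e^{16}$. Then $m$ is finite and $N_*>m\geq n$, which forces $s<1/4$. If $\Lambda=\infty$, replace it by $te^{\sqrt t}$. This shrinks the class of designs and leaves $F$ unchanged. Set
\[
r=e^{-16}(\Lambda\wedge t)\geq1,\qquad L=2+\tfrac18\log_+(\Lambda/t),\qquad a=c_0N^{-s},
\]
so that $re^{8L}=\Lambda$. All the $o(1)$ terms below are uniform in $m$ and $\Lambda$.

\subsubsection{A random design}

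The construction adapts the light and heavy cells and the random stretch of \cite{DKN17}. Divide $[0,1]$ into $N$ equal cells and identify each with the circle $\mathbb T=\mathbb R/\mathbb Z$. The cells are generated independently, as follows.

A cell is \emph{heavy} with probability $1/(2r)$ and \emph{light} otherwise. It receives a uniform centre $\Theta\in\mathbb T$, a fair sign $\eta$ and a scale $S$. The scale is uniform on $[3L,4L]$ for a light cell and on $[L,7L]$ for a heavy cell. Given these, the \emph{cluster law} is the law of
\[
\Theta\pm e^{-S-E},
\]
with a fair sign and $E$ uniform on $[0,L]$. Its support consists of two arcs. Let $\varphi$ equal $+1$ and $-1$ on these arcs, according to the sign, and $0$ elsewhere. Let $q$ be the density of the equal mixture of the cluster law and the uniform law on $\{\varphi=0\}$. On the arcs $q(x)=1/(4L|x-\Theta|)$, with $e^{-8L}\leq|x-\Theta|\leq e^{-L}$. As $L\geq2$, it follows that $1/2\leq q\leq e^{8L}$ on $\mathbb T$.

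Let $\mu$ be the measure on $[0,1]$ with Lebesgue density $q$ on light cells and $rq$ on heavy cells. These cells have masses $1/N$ and $r/N$. Put $G_X=\mu/|\mu|$, where $|\mu|\geq1$ is the total mass. Under the null, $f=f_0$. Under the alternative, $f-f_0=\sigma a\eta\varphi$ on light cells and $f=f_0$ on heavy cells.

We have $\E|\mu|\leq3/2$ and $\Var|\mu|\leq r/N\leq2/n$. So with probability $1-o(1)$ we have $|\mu|\leq2$ and at least $N/3$ light cells. On this event $G_X\in\mathcal G_\Lambda$ and, under the alternative, $\|h\|^2\geq\sigma^2a^2/12$. Moreover $h$ is a step function with at most $5N$ jumps. By (W2) and $s<1/2$,
\[
\|h-\Pi_Jh\|^2\leq C\sigma^2a^2\min\{1,N2^{-J}\}\leq C\sigma^2c_0^2\,2^{-2Js}.
\]
Thus $f-f_0\in\mathcal A^s(R,M,G_X)$ when $c_0$ is small.

Now observe a Poisson process of intensity $4m\mu$, in which each point carries a response with probability $\vartheta=n/(2m)$. Since $|\mu|\geq1$, with probability $1-o(1)$ there are at least $n$ points with a response and $m-n$ points without. A random subsample then reproduces the original experiment. It is therefore enough to show that, in the Poisson experiment, the null and alternative mixtures are within total variation distance $(1-\alpha-\beta)/2$.

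\subsubsection{The divergence in one cell}

Under either mixture the data in different cells are i.i.d. A light cell contains a Poisson number of points with mean $\nu=4m/N\leq8/t$. For a heavy cell the mean is $r\nu\leq1$. Record the number $k$ of points, their positions $x\in\mathbb T^k$ in random order, and $y\in\{-1,0,1\}^k$, where $y_i=0$ marks a missing response. As reference measure take Lebesgue measure for $x$ and the null law for $y$. Under that law the monomials $y^I=\prod_{i\in I}y_i$ are orthogonal, with squared norms $\vartheta^{|I|}$.

Averaging over the centre and the scale, define
\[
p_k=\E_{\rm light}\prod_iq(x_i),\qquad p_k^*=\E_{\rm heavy}\prod_iq(x_i),\qquad
d_{k,I}=\E_{\rm light}\prod_iq(x_i)\prod_{i\in I}\varphi(x_i).
\]
Comparing the two laws of $S$ gives $|d_{k,I}|\leq p_k\leq6p_k^*$. The null density is at least its heavy part, hence at least $(2er)^{-1}(r\nu)^kp_k^*/k!$. Averaging $\prod_i(1+a\eta y_i\varphi(x_i))$ over $\eta$ shows that the alternative density minus the null density equals
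\[
\Big(1-\frac1{2r}\Big)e^{-\nu}\frac{\nu^k}{k!}\sum_{I\neq\emptyset,\ |I|\text{ even}}a^{|I|}y^Id_{k,I}(x).
\]
Put $\delta^2=\int d_{2,\{1,2\}}^2/p_2^*$. For $k\geq3$ there are at most $2^k$ sets $I$, and $\int d_{k,I}^2/p_k^*\leq6$ for each. The $\chi^2$ divergence for one cell therefore satisfies
\begin{equation}\label{eq:chi}
\chi^2\leq2er\sum_{k\geq2}\frac{(\nu/r)^k}{k!}\sum_{I\neq\emptyset,\ |I|\text{ even}}(a^2\vartheta)^{|I|}\int\frac{d_{k,I}^2}{p_k^*}
\leq C\,\frac{n^2a^4}{N^2}\Big(\frac{\delta^2}{r}+\frac1{tr^2}\Big).
\end{equation}

\subsubsection{A bound for $\delta$}

We claim that $\delta^2\leq CL^{-4}$. By rotation invariance and symmetry, $d_{2,\{1,2\}}$ and $p_2^*$ depend only on $\xi=-\log\operatorname{dist}(x_1,x_2)$. So $\delta^2=\int\bar d^{\,2}/\bar p$, where $\bar d$ and $\bar p$ are the densities of their images under $\xi$.

Both points come from the cluster law with probability $1/4$. In that case let $E_1,E_2$ be their exponents, and put $E_0=E_1\wedge E_2$ and $\Delta=|E_1-E_2|$. The pair $(E_0,\Delta)$ has density at most $2/L^2$. As $2e^{-L}<1/2$,
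\[
\xi=S+E_0+c_\pm(\Delta),\qquad c_\pm(\Delta)=-\log(1\mp e^{-\Delta}),
\]
where $\pm$ is the sign of $\varphi(x_1)\varphi(x_2)$. This sign is fair and independent of $(S,E_0,\Delta)$. If $\pi$ denotes the uniform density on $[3L,4L]$, then
\[
\bar d(\xi)=\tfrac18\,\E\big[\pi(\xi-E_0-c_+(\Delta))-\pi(\xi-E_0-c_-(\Delta))\big].
\]
Shifting $\pi$ by $v$ changes it by at most $2|v|/L$ in $\mathsf L^1$. Integrating first over $E_0$ gives
\[
|\bar d(\xi)|\leq\frac1{2L^3}\int_0^\infty\log\frac{1+e^{-v}}{1-e^{-v}}\,\mathrm dv\leq\frac C{L^3}.
\]

We split the integral $\int\bar d^{\,2}/\bar p$ into three ranges.
\begin{itemize}
\item For $\xi<2L$ we have $\bar d=0$.
\item For $2L\leq\xi\leq6L$, note that $|E_0+c_-(\Delta)|\leq L$ and that the heavy scale is uniform on $[L,7L]$. Hence $\bar p\geq1/(48L)$, and this range contributes at most $CL^{-4}$.
\item In a light cell, two cluster points can have $\xi>6L$ only if $c_+(\Delta)>L$, which implies $\Delta<2e^{-L}$. Since $|\bar d|\leq6\bar p$, this range contributes at most $6\int_{\xi>6L}|\bar d|\leq Ce^{-L}$.
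\end{itemize}
The claim follows.

\subsubsection{Conclusion}

By the choice of $r$ and $L$ we have $rL^4\geq cF^2$. We also have $tr^2\geq cF^2$, because $F^2=\Lambda$ when $\Lambda\leq t$, and $F^2\leq t^3$ otherwise. So \eqref{eq:chi} gives
\[
N\chi^2\leq\frac{Cn^2a^4}{NF^2}=\frac{Cc_0^4\,n^2}{N^{4s+1}F^2}\leq Cc_0^4 .
\]
The $\chi^2$ divergence for all the cells together is at most $e^{Cc_0^4}-1$. For small $c_0$ the two mixtures are thus within total variation distance $(1-\alpha-\beta)/2$. For large $n$, no test of level $\alpha$ can then have power $1-\beta$ at all admissible alternatives with $\|h\|^2\geq\sigma^2a^2/12$. Hence $\rho^*\geq cN^{-s}$. \qed

\subsection{Proof of Lemma \ref{lem:var}}\label{sec:var}

Write $h_i=h(U_i)$. Let $m$ be finite and put $p=D/(m-2)$. The rank factor of $w_{ij}$ is a product over $l\neq i,j$, whose $l$th term is $1-p$ if $U_l$ lies between $U_i$ and $U_j$, and $1$ otherwise. The other factor of $w_{ij}$ is a function of $(U_i,U_j)$ bounded by $e^{-(B-D)|U_i-U_j|}$. We use $p(m-5)\geq D/2$, and expand $\Var T$ according to the overlap of two pairs of indices.

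\subsubsection{Overlapping pairs}

Since $w_{12}^2\leq w_{12}$,
\begin{equation}\label{eq:v1}
\E w_{12}^2\leq\E e^{-B|U_1-U_2|}\leq2/B .
\end{equation}
In $w_{12}w_{13}$, keep only the rank factor of the longer interval and average it over $U_4,\dots,U_m$. This gives
\[
\E(w_{12}w_{13}\,|\,U_1,U_2,U_3)\leq e^{-B(|U_1-U_2|+|U_1-U_3|)/4}.
\]
By Young's convolution inequality,
\begin{equation}\label{eq:v2}
\E\big[w_{12}w_{13}|h_2h_3|\big]\leq64\|h\|^2/B^2 .
\end{equation}
All the terms $w_{ij}Z_iZ_j$ have the same mean, so the covariance of two of them is at most the mean of their product. Condition on the design and use \eqref{eq:v1} and \eqref{eq:v2}. Equal pairs, and pairs sharing one index, contribute at most
\begin{equation}\label{eq:v3}
C\big(\tau^2n^2/B+\tau n^3\|h\|^2/B^2\big)
\end{equation}
to $\Var T$. Expanding $S_j^2$ shows that \eqref{eq:v3} also bounds $\E W$.

\subsubsection{Disjoint pairs}

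Condition on $U_1,\dots,U_4$. Let $a=|U_1-U_2|$ and $b=|U_3-U_4|$, let $v$ be the length of the intersection of the two intervals, and let $\iota=\mathbf 1\{v>0\}$. Put
\[
P_1=1-pa-pb+p^2v,\qquad P_2=(1-pa)(1-pb).
\]
Both numbers lie in $[0,1-p(a\vee b)]$. If the intervals meet, exactly two of the four endpoints lie inside the other interval. So the product of the rank factors of $w_{12}$ and $w_{34}$ has conditional mean $(1-p)^{2\iota}P_1^{m-4}$. The corresponding factor in $(\E w_{12}Z_1Z_2)(\E w_{34}Z_3Z_4)$ is $P_2^{m-2}$.

We have $1-(1-p)^2\leq2p$, $|P_1-P_2|\leq p^2(v+ab)$ and $1-P_2^2\leq2p(a+b)$. Therefore
\[
\big|(1-p)^{2\iota}P_1^{m-4}-P_2^{m-2}\big|\leq p\,e^{-D(a+b)/4}\big\{2\iota+D(v+ab)+2(a+b)\big\}.
\]
Include the remaining factors of the weights, and use $D\leq B$, $v\leq a\iota$ and $|h_3h_4|\leq\tau$. This gives
\[
|\operatorname{Cov}(w_{12}Z_1Z_2,\,w_{34}Z_3Z_4)|\leq Cp\tau\,\E\Big[|h_1h_2|\,e^{-B(a+b)/8}\big(\iota+B^{-1}\big)\Big].
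\]
Given $U_1$ and $U_2$, an interval of length $b$ meets the first interval only if its left endpoint lies in a set of length $a+b$. Hence
\[
\E\big[e^{-Bb/8}(\iota+B^{-1})\,\big|\,U_1,U_2\big]\leq C(1+Ba)/B^2 .
\]
Young's inequality now bounds the covariance by $Cp\tau\|h\|^2/B^3\leq C\tau\|h\|^2/(mB^2)$. There are fewer than $n^4$ such terms and $m\geq n$, so their sum is again bounded by \eqref{eq:v3}.

If $m=\infty$, then \eqref{eq:v1} and \eqref{eq:v2} hold directly, and disjoint pairs are independent. \qed

\end{document}
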